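\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conditional Activation Probabilities: When They Increase with the Cascade Size and When They Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the news that an outbreak was larger make it less likely that a given node was infected? We study this question for the Independent Cascade Model with seed probabilities bounded away from $0$ and $1$ and weights bounded away from $1$. On large trees of bounded degree, the answer changes at the mean cascade size. Let the tree have $N$ nodes, and let $a<b$ be sizes in $[\varepsilon N,(1-\varepsilon)N]$ such that $a$ lies at least $N^{1-c}$ below both $b$ and the mean, for a suitable $c>0$. Then every node is strictly more likely to be active at size $b$ than at size $a$. With high probability, the two conditioned cascades can even be nested. Conversely, every continuous curve that respects this order is approximated by a node in a tree of maximum degree three, with parameter bounds that depend on the accuracy. Thus, arbitrary oscillations occur above the mean. For sparse networks with loops or hubs, we prove nesting under a condition on the cascade size distribution alone, and we show that it can fail otherwise.
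\end{abstract}

\section{Introduction}

The Independent Cascade Model (ICM) is a standard description of epidemics and of information spreading on networks \cite{KKT}. An observer of such a process often learns how many nodes were reached, but not which ones. The risk of an individual node is then its activation probability conditional on the cascade size. We call this function of the size the \emph{profile} of the node.

Profiles were introduced by Burkholz and Quackenbush \cite{BQ}, who compute them exactly on trees by message passing. They propose them as a node embedding and as a tool for the analysis of extreme events. Their experiments also show that profiles frequently fail to be monotone. This is remarkable, since all node states are positively correlated, and since profiles of independent nodes always increase \cite{Efron}.

We ask which curves can be profiles. In a small network, a drop can have an arithmetic cause: a group that activates together does not fit into every total. One might therefore expect that drops disappear in a large network without dominant groups, or else that they persist at all sizes. Neither is the case. On large trees of bounded degree with nondegenerate parameters, macroscopic drops disappear below the mean cascade size and persist above it.

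\subsection{The Independent Cascade Model}
Let $G=(V,E)$ be a simple network with $N$ nodes. Each link $\{i,j\}$ carries two arcs, $(i,j)$ and $(j,i)$. Independently, each node $i$ is a \emph{seed} with probability $p_i$ and each arc $(i,j)$ is \emph{open} with probability $w_{ij}$. The final active set $A$ consists of the nodes that can be reached from a seed along open arcs \cite{KKT}. We write $s_i$ for the indicator of $i\in A$ and $\mu=\EE|A|$ for the mean size.

We call the ICM \emph{$\delta$-nondegenerate}, for $\delta>0$, if
\[
\delta\le p_i\le 1-\delta,\qquad 0\le w_{ij}\le 1-\delta
\]
for all nodes and arcs. Weights may be asymmetric or zero. Every size $a\in\{0,\dots,N\}$ then has positive probability. Let $\nu_a$ be the law of $A$ given $|A|=a$. The profile of $i$ is
\[
\pi_i(a)=\PP(s_i=1\mid |A|=a).
\]

To compare entire cascades, we define the \emph{nesting defect} $\df(a,b)$ as the minimum of $\PP(A'\not\subseteq A'')$ over all couplings of $A'\sim\nu_a$ and $A''\sim\nu_b$. A family $\cE$ of node sets is \emph{increasing} if it is closed under supersets, and \emph{decreasing} if it is closed under subsets. By Strassen's theorem \cite{Strassen},
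\begin{equation}\label{eq:strassen}
\df(a,b)=\max_{\cE\text{ increasing}}\bigl(\nu_a(\cE)-\nu_b(\cE)\bigr).
\end{equation}
In particular, $\pi_i(a)\le\pi_i(b)+\df(a,b)$ for all nodes.

For $t\in\mathbb{R}$, the \emph{tilted model} $\PP_t$ multiplies the probability of each configuration of seeds and arcs by $e^{t|A|-\psi(t)}$, where $\psi(t)=\log\EE e^{t|A|}$. Tilting does not change $\nu_a$. The tilted size has mean $\psi'(t)$ and variance $\psi''(t)$, so negative tilts correspond to sizes below $\mu=\psi'(0)$.

\subsection{Contributions}
All results concern nondegenerate ICMs. Theorem~\ref{thm:sparse} applies to every network of bounded average degree. It bounds the nesting defect of two sizes that are not too unlikely under two separated tilts, the smaller of which is negative. This hypothesis involves only the cascade size distribution, while the conclusion covers all nodes and all increasing events.

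Theorem~\ref{thm:tree} verifies the hypothesis on large trees of bounded degree, for sizes in $[\varepsilon N,(1-\varepsilon)N]$. There, all profiles increase strictly below the mean at resolution $N^{1-c}$. Theorem~\ref{thm:class} determines which continuous curves can be approximated by profiles on such trees. They are the curves that are nondecreasing up to the mean and never fall below their value at the mean afterwards.

We also show that drops above the mean occur for every uniform choice of seed probability and weight in $(0,1)$. Further examples show that Theorem~\ref{thm:tree} fails with hubs, with loops, or without a polynomial gap between the sizes.

\subsection{Related Literature}
Message passing for cascade size distributions was developed in \cite{B} and extended to profiles in \cite{BQ}. These works do not derive constraints on the shape of a profile. Tilted cascade and percolation models have been analyzed with the cavity method \cite{Altarelli,Bianconi}, which predicts that they can have discontinuous transitions.

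Whether a random set grows stochastically with its conditioned size is a classical question. Efron \cite{Efron} proved this for independent log-concave variables, and Liggett \cite{Liggett} treated related growth models on trees. Conditioned Galton--Watson trees, which are cascades from a single seed, grow for binomial \cite{LW} and more generally log-concave \cite{Fleurat} offspring laws, but not for all laws \cite{Janson}. For conditioned product measures, condensation obstructs monotonicity \cite{RCG}. These results compare consecutive sizes exactly and rely on a product form of the law. Ours are asymptotic, but allow dependent states, heterogeneous weights, and any sparse topology. They also differ from the equivalence of ensembles \cite{DT}, which identifies a conditioned law locally with one tilted law by a local limit theorem. Our nesting theorems require no such theorem for the cascade size.

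The proofs use several known ideas. The positive association of negatively tilted cascades is an inequality of van den Berg, H\"aggstr\"om, and Kahn \cite{BK,BHK}. We change the cascade size by local switches, in the spirit of Kesten's ratio limit theorem \cite{Kesten} and of the extraction of Bernoulli parts \cite{DM}. Our covariance bound is a two-copy exchange as in \cite{vdB}. The mechanism behind the drops is Pearl's explaining away \cite{Pearl}.

\section{Motivation: Why the mean?}
Consider a person $i$ and two groups $j$ and $k$ of $M$ people each. Each group is infected either entirely or not at all. Group $j$ is never seeded, but it is infected whenever $i$ or $k$ is. The odds of being seeded are $r$ for $i$ and $r'$ for $k$.

Place this community next to a large independent population and condition on the total number of cases. For the community, this acts like a tilt $z=e^t$. If we ignore the single case contributed by $i$, the four scenarios have the weights
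\begin{equation}\label{eq:toy}
\underbrace{1}_{\text{no seed}},\qquad
\underbrace{rz^{M}}_{i\text{ only}},\qquad
\underbrace{r'z^{2M}}_{k\text{ only}},\qquad
\underbrace{rr'z^{2M}}_{\text{both}}.
\end{equation}
The risk of $i$ collapses when the dominant scenario changes from the second to the third. The outbreak in $j$ is then explained by $k$, and $i$ is no longer needed. The third scenario beats the fourth only if $r<1$. In that case, the second beats the first only if $z>1$. Hence, the collapse can only happen above the mean. The next section shows that this restriction is not special to the example.

\section{Analytic approach}
We begin with general sparse networks and then specialize to trees. Complete proofs are given in the supplementary material below.

\subsection{Sparse networks}
\textbf{Intuition}
Choose a tilt $u\le0$ under which typical sizes lie between $a$ and $b$. The active set is positively associated under $\PP_u$. Conditioning on $|A|\le a$ therefore makes it stochastically smaller, and conditioning on $|A|\ge b$ makes it larger. If the tilted tails decay geometrically at $a$ and $b$, these events almost fix the size. The remaining discrepancy can be absorbed by nodes whose arcs all happen to be closed, since their states can be changed without affecting any other node.

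\begin{thm}[Nesting]\label{thm:sparse}
For $d\ge1$ and $\delta,T>0$, there is a constant $C$ with the following property. Consider a $\delta$-nondegenerate ICM with $|E|\le dN$. Let $t,t'\in[-T,T]$ satisfy $\gamma:=\min(t',0)-t>0$, and let $\eta\ge N^{-1/2}$. If
\[
\PP_t(|A|=a)\ge e^{-\eta N}\quad\text{and}\quad \PP_{t'}(|A|=b)\ge e^{-\eta N},
\]
then $\df(a,b)\le C\eta^{1/4}\gamma^{-1/2}$.
\end{thm}

The hypothesis can be read off a logarithmic plot of the size distribution. It asks that the plot nearly touches its concave envelope at $a$ and at $b$, with different slopes, and that the slope at $a$ is positive. This is automatic if the plot has a strictly concave limit shape.

\begin{cor}\label{cor:rate}
Fix $d$ and $\delta$, and consider $\delta$-nondegenerate ICMs with $|E|\le dN$ and $N\to\infty$. Suppose that $\PP(|A|=a)=e^{-NI(a/N)+o(N)}$ uniformly in $a$, where $I$ is continuous and strictly convex on $[0,1]$ with minimizer $m$. Then $\df(\lfloor xN\rfloor,\lfloor yN\rfloor)\to0$ for all $x,y\in(0,1)$ with $x<\min(y,m)$.
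\end{cor}

\subsection{Trees of bounded degree}
\textbf{Intuition}
A tree of bounded degree falls into small pieces when a few links are deleted. This keeps its logarithmic size distribution close to the concave envelope. In addition, correlations decay along paths under every tilt, and most pairs of nodes are far apart. This rules out long straight segments of the envelope. No assumption on the size distribution is left to check.

\begin{thm}[Trees]\label{thm:tree}
For $\Delta\ge2$ and $\delta>0$, there is $c>0$ such that the following holds for every $\varepsilon>0$, with constants $C$ and $N_0$ that depend on $\Delta,\delta,\varepsilon$. Consider a $\delta$-nondegenerate ICM on a forest with $N\ge N_0$ nodes and degrees at most $\Delta$. If $a,b\in[\varepsilon N,(1-\varepsilon)N]$ are sizes with
\[
a+N^{1-c}\le\min(b,\mu),
\]
then $\df(a,b)\le CN^{-1/16}$, and $\pi_i(a)<\pi_i(b)$ for every node $i$.
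\end{thm}

The inequality for the profiles has no error term, and $b$ may lie on either side of the mean.

\subsection{Attainable profiles}
Let $m\in(0,1)$ and let $f:[0,1]\to[0,1]$ be continuous. We call $(m,f)$ \emph{attainable} if for every $\varepsilon>0$ there are $\Delta$, $\delta>0$, and arbitrarily large $\delta$-nondegenerate ICMs on forests with degrees at most $\Delta$, each with a node $o$, such that
\[
|\mu/N-m|\le\varepsilon,\qquad
|\pi_o(a)-f(a/N)|\le\varepsilon\quad\text{for }\varepsilon N\le a\le(1-\varepsilon)N.
\]

\textbf{Intuition}
The community in \eqref{eq:toy} can switch a node on for any prescribed interval of positive tilts. A single group can switch it on from any prescribed tilt onwards. A node that is weakly exposed to many such switches can thus follow every curve that Theorem~\ref{thm:tree} permits.

\begin{thm}[Classification]\label{thm:class}
The pair $(m,f)$ is attainable if and only if
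\begin{equation}\label{eq:shape}
f(x)\le f(y)\qquad\text{whenever } x\le\min(y,m).
\end{equation}
In this case, trees with degrees at most three suffice.
\end{thm}

\section{Examples}
We test the assumptions on explicit networks. The claims are again proved in the supplement.

\textbf{Uniform parameters do not help above the mean.}
Theorem~\ref{thm:class} uses directed and strongly heterogeneous weights. The threshold at the mean does not depend on these.

\begin{prop}\label{prop:uniform}
Let $p,w\in(0,1)$ and $p<x<y<1$. There are forests of bounded degree with $N\to\infty$, all seed probabilities $p$, all weights $w$, and $\mu=pN+O(1)$, that contain a node $o$ with
\[
\lim_{N\to\infty}\pi_o(\lfloor xN\rfloor)>\lim_{N\to\infty}\pi_o(\lfloor yN\rfloor).
\]
\end{prop}

\textbf{What can go wrong below the mean?}
If we relax the gap, the degree bound, or the absence of loops in Theorem~\ref{thm:tree}, a profile can fall from almost $1$ to almost $0$.

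\begin{prop}\label{prop:sharp}
Let $\alpha<1$ and $\varepsilon>0$. For each setting below, there are $\delta>0$ and arbitrarily large $\delta$-nondegenerate ICMs with a node $i$ and sizes $a<b<\mu$ such that $\pi_i(a)-\pi_i(b)\ge1-\varepsilon$. The fractions $a/N$ and $b/N$ stay bounded away from $0$ and $1$.
\begin{enumerate}
\item[(a)] The network is a forest with degrees at most three, and $b-a$ and $\mu-b$ are at least $N^{\alpha}$.
\item[(b)] The network consists of two stars, and $b-a$ and $\mu-b$ are at least $N/20$.
\item[(c)] The network is $3$-regular with uniform parameters, and $b-a$ and $\mu-b$ are at least $N/20$.
\end{enumerate}
\end{prop}

By (a), the exponent $c$ in Theorem~\ref{thm:tree} has to tend to zero with $\delta$ when $\Delta\ge3$.

\section{Discussion}
Multi-modal size distributions and non-monotone profiles appear in \cite{BQ} as two separate observations. Corollary~\ref{cor:rate} connects them. In a large sparse network with nondegenerate parameters, a macroscopic drop below the mean requires that the size distribution fails to be strictly log-concave on the exponential scale. Above the mean, drops occur even in a union of small independent communities.

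This matters for the analysis of extreme events. In the setting of Theorem~\ref{thm:tree}, an unusually small cascade can be regarded as part of an average one. An unusually large cascade need not be part of a still larger one. A stress test at one extreme size can therefore miss nodes that are almost certainly hit at a less extreme size.

Our results are asymptotic, and we have not optimized the exponents. They do not cover vanishing seed probabilities, and Theorem~\ref{thm:tree} does not cover sizes within $o(N)$ of $0$ or $N$. The classification lets $\delta$ depend on the accuracy. It remains open which profiles are possible for one fixed pair of uniform parameters.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}
We use three classical inequalities. By Harris' inequality \cite{Harris}, increasing functions of independent Bernoulli variables are nonnegatively correlated. By Efron's theorem \cite{Efron}, the expectation of such a function conditional on the sum of the variables is nondecreasing in the sum. The four functions theorem \cite{AD} concerns nonnegative functions on the subsets of a finite set. It states that $f_1(B)f_2(B')\le f_3(B\cap B')f_4(B\cup B')$ for all $B,B'$ implies $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

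The next lemma and its proof follow \cite{BK,BHK}. We include the argument in the form that we need.

\begin{lem}\label{lem:assoc}
For $u\le0$, increasing functions of $A$ are nonnegatively correlated under $\PP_u$.
\end{lem}
\begin{proof}
Let $f,g\ge0$ be increasing and put $\langle f\rangle_X=\EE[f(A);A\cap X=\emptyset]$. We show by induction on $N$ that
\begin{equation}\label{eq:bhk}
\langle f\rangle_X\langle g\rangle_Y\le\langle fg\rangle_{X\cap Y}\langle 1\rangle_{X\cup Y}.
\end{equation}
If $X\cap Y=\emptyset$, Harris' inequality bounds the left side by $\EE f\,\EE g\,\langle1\rangle_X\langle1\rangle_Y$, and this by the right side. Otherwise, take $v\in X\cap Y$. Let $\omega$ be the product law of the set of nodes with an open arc into $v$. Then
\[
\langle f\rangle_X=(1-p_v)\sum_B\omega(B)\langle f\rangle^{G-v}_{(X\setminus v)\cup B},
\]
and likewise for the other three terms. We have $\omega(B)\omega(B')=\omega(B\cap B')\omega(B\cup B')$, and $\langle fg\rangle^{G-v}_Z$ decreases in $Z$. The induction hypothesis and the four functions theorem thus give \eqref{eq:bhk}.

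If $X$ contains each node independently with probability $1-e^u$, the average of $\langle f\rangle_X$ is $\EE[fe^{u|A|}]$. Applying the four functions theorem to \eqref{eq:bhk} with this product law yields $\EE_uf\,\EE_ug\le\EE_u[fg]$.
\end{proof}

From now on, the ICM is $\delta$-nondegenerate. A link is \emph{cut} if both of its arcs are closed. A node is \emph{isolated} if all of its links are cut.

\begin{lem}\label{lem:cut}
Let $F\subseteq E$ and $t\in\mathbb{R}$. Under $\PP_t$, given the states of all arcs outside $F$, all links of $F$ are cut with probability at least $\delta^{4|F|}$. Deleting $F$ from the network changes $\psi(t)$ by at most $4|F|\log(1/\delta)$.
\end{lem}
\begin{proof}
Condition also on the seed variables of all nodes that are not endpoints of $F$. At most $4|F|$ variables remain. Close all arcs of $F$, and make no endpoint a seed if $t\le0$ and every endpoint a seed if $t>0$. This assignment maximizes $e^{t|A|}$. Its tilted conditional probability is therefore at least its untilted one, which is at least $\delta^{4|F|}$.

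If $\tilde\psi$ belongs to $G-F$, then $\PP_t(F\text{ cut})=\PP(F\text{ cut})\,e^{\tilde\psi(t)-\psi(t)}$. Both probabilities lie in $[\delta^{4|F|},1]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sparse}}
In this section, $|E|\le dN$, and constants depend only on $d,\delta,T$. The first step moves the cascade size by a small amount while preserving a monotone event.

\begin{lem}\label{lem:shift}
There are $\theta_0>0$ and $L\ge1$ with the following property. Let $|t|\le T$ and $1/N\le\theta\le\theta_0$, and let $x,j$ be integers with $|j|\le\theta N$. Let $\cE$ be increasing if $j>0$ and decreasing if $j<0$. Then
\[
\PP_t(A\in\cE,|A|=x)\le e^{L\theta|j|}\,\PP_t(A\in\cE,|A|=x+j)+3e^{-2\theta^2N}.
\]
\end{lem}
\begin{proof}
At least $N/2$ nodes have degree at most $4d$. Among them, fix at least $N/(8d+2)$ pairwise nonadjacent nodes, and let $R$ be the set of those that are isolated. Their link sets are disjoint. By Lemma~\ref{lem:cut}, $|R|$ thus dominates a binomial variable with success probability $\delta^{16d}$. Chernoff's bound gives a constant $c_1>0$ with $\PP_t(|R|<c_1N)\le e^{-c_1N}$.

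Let $\cF$ record all arcs and the seeds outside $R$. It determines $A\setminus R$. Given $\cF$, the states $s_v$ with $v\in R$ are independent under $\PP_t$, with means
\[
r_v=\frac{p_ve^t}{1-p_v+p_ve^t}\in[\beta,1-\beta],\qquad\beta:=\delta e^{-T}.
\]
Let $Y$ be their sum, $Q$ its conditional mass function, and $\bar y=\sum_vr_v$ its conditional mean.

We first bound the ratios of $Q$. Put $U=\sum_{v\in R}(1-r_v)s_v$ and $U_y=\EE_t[U\mid\cF,Y=y]$. Given $\cF$, switching a single state shows that
\[
r_v\,\PP_t(s_v=0,Y=y\mid\cF)=(1-r_v)\,\PP_t(s_v=1,Y=y+1\mid\cF).
\]
Summing over $v$ gives $(\bar y-y+U_y)Q(y)=U_{y+1}Q(y+1)$ for $0\le y<|R|$. Both $U$ and $Y-U$ are increasing, so $0\le U_{y+1}-U_y\le1$ by Efron's theorem. Also, $U_{y+1}\ge\beta(y+1)$. Hence,
\[
\left|\frac{Q(y+1)}{Q(y)}-1\right|\le\frac{|y-\bar y|+1}{\beta(y+1)}.
\]
Set $\theta_0=\beta^2c_1/12$ and $L=1/\theta_0$, where we may assume $c_1\le1$. Suppose that $|R|\ge c_1N$ and $|y-\bar y|\le2\theta N$. Both $\bar y$ and $|R|-\bar y$ are at least $\beta c_1N$, so $\beta c_1N/2\le y<|R|$. The last bound is then at most $L\theta/2\le1/2$, and therefore
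\begin{equation}\label{eq:ratio}
|\log Q(y+1)-\log Q(y)|\le L\theta.
\end{equation}

Now put $y=x-|A\setminus R|$. Let $\mathcal G$ be the $\cF$-measurable event that $|R|\ge c_1N$ and $|y-\bar y|\le\theta N$. Since $Y=y$ on $\{|A|=x\}$, Hoeffding's inequality gives
\[
\PP_t(\mathcal G^c,|A|=x)\le e^{-c_1N}+2e^{-2\theta^2N}\le3e^{-2\theta^2N}.
\]
On $\mathcal G$, we have $Q(y)\le e^{L\theta|j|}Q(y+j)$ by \eqref{eq:ratio}, and
\[
\PP_t(A\in\cE\mid\cF,Y=y)\le\PP_t(A\in\cE\mid\cF,Y=y+j)
\]
by Efron's theorem. We multiply these two inequalities and integrate over $\mathcal G$.
\end{proof}

The second step compares a conditioned law with a tilted one.

\begin{lem}\label{lem:compare}
Let $|t|\le T$, $-T\le u\le0$, and $h=|u-t|>0$. Suppose that $\PP_t(|A|=a)\ge e^{-\eta N}$ with $\eta\ge N^{-1/2}$. Let $\cE$ be increasing if $u>t$ and decreasing if $u<t$. Then
\[
\nu_a(\cE)\le\PP_u(A\in\cE)+C\eta^{1/4}h^{-1/2}.
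\]
\end{lem}
\begin{proof}
Put $\theta=\sqrt\eta$ and $\xi=\sqrt{\theta/h}$, so that the claimed error is $C\xi$. By enlarging $C$, we may assume that $\xi$ is below any fixed constant. As $h\le2T$, we may thus assume $\theta\le\theta_0$ and $L\theta\le h/2$. Put
\[
J=\lfloor(\theta h)^{-1/2}\rfloor,\qquad\zeta=3e^{-\theta^2N}.
\]
Then $J\le1/\theta\le\theta N$. Moreover, $\zeta\le3e^{-\sqrt N}=O(N^{-1/8})=O(\xi)$. We may assume $\nu_a(\cE)\ge\zeta$.

Let $\sigma$ be the sign of $u-t$. Write $P_j=\PP_t(|A|=a+\sigma j)$ and $P_j^\cE=\PP_t(A\in\cE,|A|=a+\sigma j)$. The additive error in Lemma~\ref{lem:shift} is at most $\zeta P_0$. We obtain
\begin{align}
P_j^\cE&\ge e^{-L\theta j}(\nu_a(\cE)-\zeta)P_0&&(0\le j\le J),\label{eq:num}\\
P_j&\le(1+\zeta)e^{L\theta|j|}P_0&&(j\in\mathbb{Z}).\label{eq:den}
\end{align}
Indeed, \eqref{eq:num} is Lemma~\ref{lem:shift} for the move from $a$ to $a+\sigma j$. For $|j|\le\theta N$, \eqref{eq:den} is the same lemma for the reverse move and the family of all sets. For $|j|>\theta N$, it follows from $P_j\le1\le e^{\theta^2N}P_0\le e^{\theta|j|}P_0$.

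The event $\{\sigma(|A|-a)\le J\}$ is monotone in the direction opposite to $\cE$. By Lemma~\ref{lem:assoc}, conditioning on it cannot raise the $\PP_u$-probability of $\cE$. With $W=\sum_{j=0}^Je^{hj}$, this gives
\[
\PP_u(A\in\cE)\ge\frac{\sum_{j\le J}e^{hj}P_j^\cE}{\sum_{j\le J}e^{hj}P_j}
\ge\frac{e^{-L\theta J}W\,(\nu_a(\cE)-\zeta)}{(1+\zeta)\,(e^{L\theta J}W+2/h)}.
\]
For negative $j$, we have used $\sum_{j\ge1}e^{-(h-L\theta)j}\le2/h$. Finally, $\theta J\le\xi$, and $W\ge J+1$ implies $1/(hW)\le\xi$. The right side is therefore at least $\nu_a(\cE)-O(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take $u=t+\gamma/2$. Then $u<0$ and $t'-u\ge\gamma/2$. For an increasing family $\cE$, apply Lemma~\ref{lem:compare} to $(t,a,\cE)$ and to $(t',b,\cE^c)$. Adding the two bounds gives $\nu_a(\cE)-\nu_b(\cE)=O(\eta^{1/4}\gamma^{-1/2})$ from above. Now use \eqref{eq:strassen}.
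\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $t$ and $t'$ be subgradients of $I$ at $x$ and $y$. Strict convexity gives $t<\min(t',0)$. The function $\rho\mapsto t\rho-I(\rho)$ is maximal at $x$, so $\PP_t(|A|=\lfloor xN\rfloor)=e^{-o(N)}$. The same holds for $t'$ and $y$. Theorem~\ref{thm:sparse} applies with fixed $\gamma$ and $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}
Here $G$ is a forest with degrees at most $\Delta$, so we can take $d=1$. Constants depend on $\Delta,\delta,\varepsilon$, and $N$ is large.

For a size $a\in[\varepsilon N,(1-\varepsilon)N]$, let $t_a$ solve $\psi'(t_a)=a$. It minimizes $\psi(t)-ta$, so $\psi(t_a)\le t_aa$. The events that no node or every node is a seed show that $\psi(t)\ge N\log\delta+\max(0,tN)$. It follows that
\[
|t_a|\le T:=\varepsilon^{-1}\log(1/\delta).
\]

For an integer $K\ge1$, we can delete at most $N/K$ links so that all components have at most $\Delta K$ nodes. To do so, root the components and repeatedly detach a minimal subtree of descendants with at least $K$ nodes. Quantities of the resulting forest carry a tilde. Its components are independent under every tilt, and Lemma~\ref{lem:cut} gives
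\begin{equation}\label{eq:pieces}
|\psi(t)-\tilde\psi(t)|=O(N/K)\quad\text{uniformly in }t\in\mathbb{R}.
\end{equation}

\begin{lem}\label{lem:typical}
For all sizes $a\in[\varepsilon N,(1-\varepsilon)N]$, we have $\PP_{t_a}(|A|=a)\ge e^{-O(N^{2/3})}$.
\end{lem}
\begin{proof}
Take $K=\lceil N^{1/3}\rceil$ and let $\tau$ solve $\tilde\psi'(\tau)=a$. As above, $|\tau|\le T$. Under $\tilde\PP_\tau$, the size has mean $a$ and variance at most $\Delta KN$. By Chebyshev's inequality, some size $x=a+O(N^{2/3})$ has probability at least $1/(4N)$. Apply Lemma~\ref{lem:shift} to the new forest with $\theta=\theta_0$, the family of all sets, and the move from $x$ to $a$. This gives $\tilde\PP_\tau(|A|=a)\ge e^{-O(N^{2/3})}$.

In the original model, all deleted links are cut with probability at least $\delta^{2N/K}$. Hence,
\[
\log\PP(|A|=a)\ge\tilde\psi(\tau)-\tau a-O(N^{2/3})\ge\psi(t_a)-t_aa-O(N^{2/3}).
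\]
The last step uses \eqref{eq:pieces} and the minimizing property of $t_a$.
\end{proof}

\begin{lem}\label{lem:holder}
There is $\kappa=\kappa(\Delta,\delta)>0$ such that $\psi'(t+h)-\psi'(t)\le CNh^{\kappa/2}$ for all $t\in\mathbb{R}$ and $h>0$.
\end{lem}
\begin{proof}
Consider first a tree with $n$ nodes, two of its nodes $i$ and $j$, and two independent samples from $\PP_t$ with states $s$ and $s'$. Then
\[
2\Cov_t(s_i,s_j)=\EE[(s_i-s_i')(s_j-s_j')].
\]
Suppose that some link on the path from $i$ to $j$ is cut in both samples. Take the first such link, and exchange the two samples on its $j$-side. This map is an involution. It preserves the joint probability, because the weight of each sample factorizes across a cut link. It fixes $s_i-s_i'$ and changes the sign of $s_j-s_j'$. Such pairs of samples therefore contribute zero. By Lemma~\ref{lem:cut}, applied link by link,
\[
|\Cov_t(s_i,s_j)|\le(1-\delta^8)^{\operatorname{dist}(i,j)}.
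\]
At most $\Delta^r$ nodes have distance less than $r$ from $i$. With $r=\lceil\frac12\log_\Delta n\rceil$, we obtain
\[
\Var_t|A|\le n\Delta^r+n^2(1-\delta^8)^r\le Cn^{2-\kappa}
\]
for some $\kappa=\kappa(\Delta,\delta)\in(0,1/2]$.

Summing over components gives $\tilde\psi''\le CNK^{1-\kappa}$. By convexity and \eqref{eq:pieces},
\begin{align*}
h\bigl(\psi'(t+h)-\psi'(t)\bigr)&\le\psi(t+2h)-\psi(t+h)-\psi(t)+\psi(t-h)\\
&\le CN\bigl(K^{-1}+h^2K^{1-\kappa}\bigr).
\end{align*}
For $h\le1$, choose $K=\lceil h^{-1-\kappa/2}\rceil$. For $h>1$, the claim follows from $0\le\psi'\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Set $c=\kappa/48$ and $\gamma=\min(t_b,0)-t_a$. Since $\psi'(\min(t_b,0))=\min(b,\mu)$, the gap assumption and Lemma~\ref{lem:holder} give $\gamma\ge N^{-1/24}/C$. By Lemma~\ref{lem:typical}, Theorem~\ref{thm:sparse} applies with $\eta=CN^{-1/3}$. It yields $\df(a,b)=O(N^{-1/12+1/48})=O(N^{-1/16})$.

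For the strict inequality, put $u_1=t_a+\gamma/3$ and $u_2=t_a+2\gamma/3$. Lemma~\ref{lem:compare} gives
\[
\pi_i(b)-\pi_i(a)\ge\PP_{u_2}(s_i=1)-\PP_{u_1}(s_i=1)-O(N^{-1/16}).
\]
For $u\in[-T,0]$, Lemma~\ref{lem:assoc} implies
\[
\frac{d}{du}\PP_u(s_i=1)=\sum_j\Cov_u(s_i,s_j)\ge\Var_u(s_i)\ge\delta^{4\Delta}\beta(1-\beta).
\]
The last bound holds because $i$ is isolated with probability at least $\delta^{4\Delta}$, and is then active with a probability in $[\beta,1-\beta]$, where $\beta=\delta e^{-T}$. Thus, $\pi_i(b)-\pi_i(a)\ge N^{-1/24}/C-CN^{-1/16}$, which is positive for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}
We first record the standard fact that a large independent background turns conditioning into tilting.

\begin{lem}\label{lem:background}
Let $H$ and $B$ be fixed nondegenerate ICMs, where $B$ has $K$ nodes. For $x\in(0,1)$, let $\tau(x)$ be the tilt under which $B$ has mean size $xK$. In the disjoint union of $H$ and $n$ copies of $B$, each node $o$ of $H$ satisfies
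\[
\pi_o(a)-\PP^H_{\tau(a/N)}(s_o=1)\to0\qquad(n\to\infty),
\]
uniformly for $a/N\in[\varepsilon,1-\varepsilon]$.
\end{lem}
\begin{proof}
Under the tilt $\tau(a/N)$, the sizes in the copies of $B$ are i.i.d.\ and independent of $H$. Their sum has mean $a+O(1)$. The tilts lie in a compact set, so each value $0,\dots,K$ has probability bounded away from zero. The lattice local limit theorem \cite{Petrov} holds uniformly over such laws. If $v$ is the variance of one summand, the sum therefore equals $a-k$ with probability $(1+o(1))(2\pi nv)^{-1/2}$, for each of the finitely many possible sizes $k$ in $H$. Conditioning on $|A|=a$ thus changes the tilted law of $H$ by factors $1+o(1)$.
\end{proof}

\textbf{Necessity.}
Let $(m,f)$ be attainable, and let $x,y\in(0,1)$ with $x<\min(y,m)$. For small $\varepsilon$ and large $N$, Theorem~\ref{thm:tree} applies to $\lfloor xN\rfloor$ and $\lfloor yN\rfloor$. Letting $N\to\infty$ gives $f(x)\le f(y)+2\varepsilon$. Now let $\varepsilon\to0$. The remaining cases of \eqref{eq:shape} follow by continuity.

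\textbf{Sufficiency: decomposing the curve.}
Assume \eqref{eq:shape} and fix $\varepsilon\in(0,1/2)$. Put
\[
\lambda(x)=\log\frac{x}{1-x}-\log\frac{m}{1-m},
\]
and choose $\Lambda>0$ with $\lambda([\varepsilon,1-\varepsilon])\subseteq[-\Lambda,\Lambda]$. Regard $-\log(1-(1-\varepsilon/4)f)$ as a function of $\lambda\in[-\Lambda,\Lambda]$. Let $\varphi$ be a piecewise linear interpolation of it with error at most $\varepsilon/8$, whose knots include $0$ and $\pm\Lambda$. Interpolation preserves \eqref{eq:shape}, so
\begin{equation}\label{eq:phi}
\varphi(\lambda)\le\varphi(\lambda')\qquad\text{whenever }\lambda\le\min(\lambda',0).
\end{equation}
Choose $\sigma\in(0,\varepsilon/24]$ such that no value of $\varphi$ at a knot is a positive multiple of $\sigma$. Let $\mathcal I$ list, with multiplicity, the components of the sets $\{\varphi>l\sigma\}$ for $l=1,2,\dots$. This is a finite list of intervals with three properties.
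\begin{enumerate}
\item[(i)] The quantity $\sigma\cdot\#\{I\in\mathcal I:\lambda\in I\}$ is within $\sigma$ of $\varphi(\lambda)$.
\item[(ii)] Each point of $(-\Lambda,\Lambda)$ is an endpoint of at most one interval. Indeed, $\varphi$ crosses a single level there, with nonzero slope.
\item[(iii)] An interval that does not contain $\Lambda$ has the form $(\lambda_1,\lambda_2)$ with $\lambda_1>0$. Indeed, $\varphi>\varphi(\lambda_2)$ on the interval, so all its points are positive by \eqref{eq:phi}. Also, $\lambda_1\ne0$, because $0$ is a knot.
\end{enumerate}

\textbf{Sufficiency: building the switches.}
For the moment, we allow degenerate parameters and give every node a nonnegative integer mass. Let $\mathbb{Q}_\lambda$ be the law of the cascade reweighted by $\exp(\lambda\cdot\text{active mass})$. Weights that we do not specify are zero. For a large integer $M$ and each $I\in\mathcal I$, we build a switch with an output node $i_I$.

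Suppose that $I$ contains $\Lambda$. Let $\lambda_1$ be its left endpoint, or $\lambda_1=-\Lambda-1$ if $I=[-\Lambda,\Lambda]$. The switch is a single node of mass $M$ with seed odds $e^{-M\lambda_1}$. Under $\mathbb{Q}_\lambda$, it is active with odds $e^{M(\lambda-\lambda_1)}$.

Otherwise, $I=(\lambda_1,\lambda_2)$ with $\lambda_1>0$. The switch is the path $i_I\to j\leftarrow k$, where both arcs have weight $1$. The masses of $i_I,j,k$ are $0,M,M$, and their seed odds are $e^{-M\lambda_1},0,e^{-M(\lambda_1+\lambda_2)}$. The four weights in \eqref{eq:toy} become
\[
1,\qquad e^{M(\lambda-\lambda_1)},\qquad e^{M(2\lambda-\lambda_1-\lambda_2)},\qquad e^{M(2\lambda-2\lambda_1-\lambda_2)}.
\]
As $M\to\infty$, the fourth is negligible against the third, since $\lambda_1>0$. The second dominates for $\lambda\in I$. It is negligible against the first for $\lambda<\lambda_1$ and against the third for $\lambda>\lambda_2$.

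In both cases, $\mathbb{Q}_\lambda(i_I\text{ active})$ tends to the indicator of $I$. The convergence is uniform outside any neighborhood of the endpoints of $I$ in $(-\Lambda,\Lambda)$.

Add a node $o$ with mass $0$ and seed probability $0$, and an arc of weight $1-e^{-\sigma}$ from each $i_I$ to $o$. The result is a tree. As $o$ has no mass and activates no other node, the switches remain independent, and
\[
-\log\mathbb{Q}_\lambda(s_o=0)=\sum_{I\in\mathcal I}-\log\bigl(1-(1-e^{-\sigma})\,\mathbb{Q}_\lambda(i_I\text{ active})\bigr).
\]
Each summand lies in $[0,\sigma]$. By (i) and (ii), the sum is uniformly within $3\sigma$ of $\varphi$ for large $M$. We fix such an $M$. Then
\begin{equation}\label{eq:gadget}
|\mathbb{Q}_{\lambda(x)}(s_o=1)-f(x)|\le\varepsilon/4+\varepsilon/8+3\sigma\le\varepsilon/2
\quad\text{for }x\in[\varepsilon,1-\varepsilon].
\end{equation}

\textbf{Sufficiency: returning to the ICM.}
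Replace each node $v$ by a path of $K\cdot\text{mass}(v)+\deg(v)+1$ nodes with weight $1$ in both directions. One node of the path inherits the seed probability of $v$, and the others have seed probability $0$. Attach the links of $v$ to distinct nodes of the path. This gives a tree $H$ with degrees at most three. We write $o$ for any node of the path that replaces $o$.

Let $B$ be such a path with $K$ nodes and seed probability $m$ at one node. Then $\tau(x)=\lambda(x)/K$. As $K\to\infty$, the probability $\PP^H_{\lambda/K}(s_o=1)$ tends to $\mathbb{Q}_\lambda(s_o=1)$ uniformly on $[-\Lambda,\Lambda]$. Fix $K\ge2$ with error at most $\varepsilon/8$.

Next, move every parameter of $H$ and $B$ to the nearest point of $[\delta,1-\delta]$. Both networks are now fixed and finite. Tilted probabilities are continuous in the parameters, and the tilted mean of $B$ is strictly increasing in the tilt. For small $\delta$, the function $x\mapsto\PP^H_{\tau(x)}(s_o=1)$ therefore changes by at most $\varepsilon/8$ on $[\varepsilon,1-\varepsilon]$, and the mean active fraction of $B$ stays within $\varepsilon/2$ of $m$.

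By \eqref{eq:gadget} and Lemma~\ref{lem:background}, the union of $H$ and $n$ copies of $B$ has the required properties for all large $n$. Joining its components in a chain by links of weight zero between leaves turns it into a tree with degrees at most three. \qed

\section{Proofs for the examples}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Put $q=1-p$ and use Lemma~\ref{lem:background} with a single node as $B$. The fractions $x$ and $y$ correspond to values $1<z_1<z_2$ of $z=e^\tau$. It suffices to find a tree $H$ whose root is more likely to be active at $z_1$ than at $z_2$.

We evaluate the subtree recursion of \cite{BQ} at $z$. For a rooted tree, let $A^+$ be the active set when the root is added to the seeds, and put
\[
g_1=\EE z^{|A^+|},\quad g_2=\EE[z^{|A|};\text{root}\notin A],\quad g_3=\EE[z^{|A^+|};\text{root}\notin A].
\]
Then $g:=\EE z^{|A|}=g_1+g_2-g_3$. Write $g_l'=(1-w)g+wg_l$. If $n$ copies of the tree are attached to a new root, the new triple is
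\[
\bigl(z(g_1')^n,\ q(g_2')^n,\ qz(g_3')^n\bigr).
\]
The tilted odds that a root is active are $(g_1-g_3)/g_2$. Since $g_3'\le g_1'$, the odds of the new root lie between $p$ and $1$ times $(z/q)(g_1'/g_2')^n$. Hence, it suffices to find a tree for which $g_1'/g_2'$ is larger at $z_1$ than at $z_2$, and then to take $n$ large.

A single node has the triple $(z,q,qz)$. For it,
\[
r(z):=\frac{g_3'}{g_1'}=1-\frac{wpz}{(1-w)(q+pz)+wz}\in(0,1)
\]
is strictly decreasing, and $g_2'<g_3'$ for $z>1$. A star with $\ell\to\infty$ leaves thus has $g_3/g_1=qr(z)^\ell$ and $g_2/g_1=o(r(z)^\ell)$. For this star,
\[
(1-w)\,\frac{g_1'}{g_2'}=1+(wq+o(1))\,r(z)^\ell.
\]
As $r(z_1)>r(z_2)$, the star has the required property for large $\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For (a) and (b), take two disjoint rooted trees. Arcs pointing away from a root have weight $1-\delta$, and the reverse arcs have weight $0$. The roots have seed probability $0.9$, and all other nodes have seed probability $\delta\le0.02$. Given the state of its parent, the state of a child has variance at most $\delta$. Activating the parent raises its mean by $\varrho=(1-\delta)^2$.

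Let $D$ and $D'$ be the amounts by which an active root raises the mean size of the first and of the second tree. We arrange that $1.9D\le D'\le2.1D$ and that the total size has variance $O(\delta D^2)$ given the root states.

For (b), take stars with $n$ and $2n$ leaves. Then $D=1+\varrho n$, $D'=1+2\varrho n$, and the conditional variance is at most $3\delta n$.

For (a), take complete binary trees of heights $n$ and $n+1$. For height $l$, let $D_l$ be the effect of the root on the mean size, and let $v_l$ be the larger of the two conditional variances. We have $D_0=1$, $v_0=0$, and
\[
D_l=1+2\varrho D_{l-1},\qquad v_l\le2v_{l-1}+2\delta D_{l-1}^2.
\]
Since $2\varrho\ge1.9$, induction gives $v_l\le2\delta D_l^2$. Both requirements follow for large $n$. Moreover, $D=\Theta((2\varrho)^n)$ and $N=\Theta(2^n)$. Thus, $D=o(N)$, and $D\ge2N^\alpha$ if $\delta$ is small and $n$ is large.

In both cases, the root states $(0,0),(1,0),(0,1),(1,1)$ have probability at least $0.01$ each. The corresponding mean sizes are $x_0$, $x_0+D$, $x_0+D'$, and $x_0+D+D'$ for some $x_0$. The windows of radius $D/10$ around them are disjoint. By Chebyshev's inequality, the size misses its window with probability $O(\delta)$. Let $i$ be the first root. By averaging, the second window contains a size $a$ with $\pi_i(a)\ge1-O(\delta)$, and the third contains a size $b$ with $\pi_i(b)=O(\delta)$.

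Since $\mu=x_0+0.9(D+D')$, both $b-a$ and $\mu-b$ are at least $D/2$. This gives the claimed gaps. In (b), also $a$ and $N-b$ are at least $D/2\ge N/20$. In (a), both sizes are $\mu-o(N)$, and every node is active with a probability between $\delta$ and $1-\delta(1-\delta)$. So $a/N$ and $b/N$ stay away from $0$ and $1$.

For (c), we use that there is $h_0>0$ such that $3$-regular graphs with edge expansion at least $h_0$ exist for all large even orders \cite{Bollobas}. Take disjoint such graphs $G_1$ and $G_2$ with $n$ and $2n$ nodes, with seed probability $3/4$ and weight $w$. Put $a=n$ and $b=2n$. Then $\mu\ge9n/4$, which gives the claimed gaps. Both sizes have probability at least $4^{-3n}$, as the seed set can be exactly one component.

Let $\varepsilon_1=\min(\varepsilon,1)/3$. All arcs from active to inactive nodes are closed. Hence, $G_2$ has at least $\varepsilon_1n$ active and at least $\varepsilon_1n$ inactive nodes with probability at most $2^{2n}(1-w)^{h_0\varepsilon_1n}$. For a fixed $w$ close to $1$, this is $o(4^{-3n})$.

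Given size $a$, the graph $G_2$ has at least $n$ inactive nodes. With probability $1-o(1)$, it thus has fewer than $\varepsilon_1n$ active ones, and more than $(1-\varepsilon_1)n$ nodes of $G_1$ are active. Given size $b$, it has at least $n$ active nodes. With probability $1-o(1)$, it thus has fewer than $\varepsilon_1n$ inactive ones, and fewer than $\varepsilon_1n$ nodes of $G_1$ are active. The average of $\pi_i(a)-\pi_i(b)$ over $G_1$ is therefore at least $1-2\varepsilon_1-o(1)$, and some node attains this bound.
\end{proof}

\end{document}
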